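\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\agg}{\texttt{Agg-SPB}}
\newcommand{\ce}{\texttt{CE-SPB}}

\title{A short proof of best-of-both-worlds regret for\\
linear contextual bandits with paid observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{BBR} on linear
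contextual bandits with paid observations. The theorem states that their algorithm \agg{}
has regret of order $T^{2/3}$ in adversarial environments and $\log T$ in stochastic ones,
with an explicit dependence on corruption. The existing proof imports two lemmas on the
Tsallis entropy and two theorems on stability--penalty--bias matching. We replace the two
lemmas by one consequence of the arithmetic--geometric mean inequality, and the two theorems
by a two-case inequality and a telescoping logarithm. The algorithm is unchanged, and the
stochastic bound loses its inverse-square term in the minimum context mass. The same tools
also yield the guarantee for their second algorithm, \ce.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and must learn from
incomplete feedback \citep{LS20}. In the linear contextual version, the mean loss of each arm
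is a linear function of a $d$-dimensional context, such as the profile of a user. If feedback
has to be bought, as when users are paid for ratings, then its price counts towards the
regret, and the minimax rate rises from $\sqrt T$ to $T^{2/3}$ \citep{Seldin14}.

A Best-of-Both-Worlds (BoBW) algorithm attains this rate against an adversary and does much
better on stochastic data, without being told which it faces. \citet{BBR} proved that a
Follow-the-Regularized-Leader (FTRL) algorithm, \agg, has this property for linear contextual
bandits with paid observations. Their proof checks the hypotheses of four results of
\citet{ITH24} and \citet{TI24}: a stability lemma, an entropy-growth lemma, a summation
theorem and a transfer theorem. Much of the difficulty lies inside those results. In this
work, we prove the theorem from first principles.

\paragraph{Outline and contributions.}
Let $\beta_t$ be the inverse learning rate and $h_t$ the largest entropy of the policy over
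contexts. Two observations shorten the argument.

The first is that \emph{an increase of $\beta_t$ can be treated as one more linear loss}.
The algorithm has two regularizers, so the FTRL decomposition contains two negative Bregman
divergences. The existing proof discards one of them, and must then show that
$h_{t+1}\le 2h_t$ by comparing consecutive minimizers. We keep both. One pays for the loss
estimate and the other for the increase of $\beta_t$, through the same elementary inequality
(Lemma~\ref{lem:key}). No bound on entropy growth is needed.

The second is that \emph{one threshold on $\beta_th_t$ explains the logarithmic regret}.
Above the threshold, the cost of a round is a small fraction of its own regret. Below it, the
cost is at most a multiple of $(\beta_{t+1}-\beta_t)/\beta_t$, and these ratios sum to a
logarithm. This replaces the decomposition of the rounds by entropy level that underlies the
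summation and transfer theorems.

Sections~\ref{sec:setting} and~\ref{sec:algo} recall the model and the algorithms.
Section~\ref{sec:regret} states the guarantees, and Section~\ref{sec:discussion} compares the
two proofs. Appendices~\ref{app:tools} and~\ref{app:agg} contain the complete proof of the
main theorem. Appendix~\ref{app:ce}, which the main theorem does not use, treats \ce.

\subsection{Detailed literature review}

\paragraph{Linear contextual bandits and paid observations.}
Paid observations were introduced by \citet{Seldin14}. \citet{NO20} studied adversarial linear
contextual bandits, and we use their device of evaluating the regret at an independent
``ghost'' context. \citet{Kuroki24} gave BoBW guarantees for that model. The two settings were
combined by \citet{BBR}, whose proof of the theorem below is the only one we know. We keep
their variance computation and their bounds on the tuning quantities, with small changes.

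\paragraph{Stability--penalty matching.}
\citet{ITH24} designed learning rates that equate the stability and penalty terms of FTRL,
and \citet{TI24} extended them to problems of order $T^{2/3}$. Both control $h_{t+1}/h_t$ with
a second regularizer, in the spirit of \citet{JLL23}, and both split the rounds into dyadic
levels of $h_t$. The later analyses of \citet{Nguyen25} and \citet{Lee26} build on the same
summation lemmas. From this line we borrow the separate treatment of rounds in which
$\beta_t$ jumps by a constant factor. Lemma~\ref{lem:stab} is the stability lemma of
\citet{ITH24}, which we reprove in a few lines.

\paragraph{Best-of-Both-Worlds.}
Bounding the regret by a fraction of itself is the self-bounding technique of \citet{WL18} and
\citet{ZS21}. Corruption-dependent logarithms go back to \citet{MS21}. \citet{LO25} simplified
the analysis of Tsallis-INF, where the exponent is $1/2$ and the learning rate is
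deterministic. Lemma~\ref{lem:key} is a version of the usual local-norm bound, and its proof
uses a weak form of the refined Young inequality of \citet{KM10}. Spending negative Bregman
terms on other errors is familiar from optimistic methods \citep{RS13}.

\section{Problem Definition}\label{sec:setting}

We work in the model of \citet{BBR}.

\paragraph{Interaction protocol.}
There are $K\ge2$ arms. In round $t$, the learner sees a context $X_t$, drawn i.i.d.\ from a
known distribution $\mathcal D$ with finite support $\cX\subset\mathbb R^d$. It plays an arm
$A_t$ and buys the feedback $Y_t(a)\in[-1,1]$ of the arms in a set $O_t\subseteq[K]$, at price
$c$ each. We write $\cH_t$ for the history after round $t$,
$\E_t=\E[\,\cdot\mid\cH_{t-1}]$, and $X\sim\mathcal D$ for a context independent of the whole
interaction.

\paragraph{Linear losses and assumptions.}
The mean losses are $\ell_t(x,a)=\ip{x,\theta_{t,a}}\in[-1,1]$. In the \emph{adversarial
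regime}, the vectors $\theta_{t,a}$ are arbitrary but fixed in advance. If $p_{t,a}(x)$ is the
probability of buying arm $a$ given $\cH_{t-1}$ and $X_t=x$, we assume
$\E[Y_t(a)\mathbf 1\{a\in O_t\}\mid\cH_{t-1},X_t]=p_{t,a}(X_t)\ell_t(X_t,a)$. We also assume
$\Sigma=\E[XX^\top]\succ0$, and set
\[
L(x)=x^\top\Sigma^{-1}x,\qquad
B_\star=\max_{x,y\in\cX}|x^\top\Sigma^{-1}y|,\qquad
\mu_{\min}=\min_{x\in\cX}\mathbb P(X=x).
\]
Note that $\E L(X)=d$ and $L(x)\le B_\star$.

\paragraph{Stochastic and corrupted stochastic regimes.}
In the \emph{corrupted stochastic regime}, there are vectors $\theta_a$, a policy $a^\star$ and
a gap $\Delta_{\min}>0$ such that $\ip{x,\theta_a-\theta_{a^\star(x)}}\ge\Delta_{\min}$ for all
$x\in\cX$ and $a\ne a^\star(x)$. We set
\[
\Delta=\min\{\Delta_{\min},1\},\qquad
C=2\max_{x\in\cX}\|x\|_2\sum_{t=1}^T\max_a\|\theta_{t,a}-\theta_a\|_2 .
\]
The \emph{stochastic regime} is the case $C=0$.

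\paragraph{Regret.}
With $\pi^\star(x)\in\arg\min_a\sum_{t\le T}\ell_t(x,a)$, the regret is
\[
R_T=\E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi^\star(X_t))+c|O_t|\big).
\]
The symbol $\lesssim$ hides universal constants only, and $\log_+y=\max\{1,\log y\}$.

\section{Algorithms}\label{sec:algo}

Both algorithms are due to \citet{BBR}. We change only the notation.

\subsection{Shared FTRL template}

\paragraph{Importance weighting.}
Each arm is bought independently with probability $p_{t,a}(X_t)>0$. Let
$\Sigma_{t,a}=\E_t[p_{t,a}(X_t)X_tX_t^\top]$ and
$\hl_t(x,a)=\mathbf 1\{a\in O_t\}\,x^\top\Sigma_{t,a}^{-1}X_tY_t(a)$. Since
$\E_t[\mathbf 1\{a\in O_t\}X_tY_t(a)]=\Sigma_{t,a}\theta_{t,a}$ and $|Y_t(a)|\le1$,
\begin{equation}\label{eq:moments}
\E_t\,\hl_t(x,a)=\ell_t(x,a),\qquad \E_t\,\hl_t(x,a)^2\le x^\top\Sigma_{t,a}^{-1}x .
\end{equation}

\paragraph{FTRL policy.}
For $\sigma\in(0,1)$, let $H_\sigma(q)=\sigma^{-1}\sum_a(q_a^\sigma-q_a)$ be the Tsallis
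entropy on the simplex $\cP_K$, and let $D_\sigma$ be the Bregman divergence of $-H_\sigma$.
Fix $\alpha\in(0,1)$, $\beta_1>0$ and $\bar\beta\ge0$, and put $\delta=1-\alpha$. The learner
draws $A_t$ from $q_t(X_t)$, where
\begin{equation}\label{eq:ftrl}
q_t(x)=\arg\min_{q\in\cP_K}
\Big\{\sum_{i<t}\ip{\hl_i(x),q}-\beta_tH_\alpha(q)-\bar\beta H_\delta(q)\Big\},
\qquad \beta_{t+1}=\beta_t+g_t .
\end{equation}
The increments $g_t>0$ are specified below. All coordinates of $q_t(x)$ are positive, because
the entropy has infinite slope at the boundary. Both entropies are largest at the uniform
distribution, and we write
\[
h_\star=\max H_\alpha=\frac{K^\delta-1}{\alpha},\qquad
\bar h_\star=\max H_\delta=\frac{K^\alpha-1}{\delta},\qquad
\kappa=\beta_1h_\star+\bar\beta\bar h_\star .
\]

\paragraph{Stability weights.}
For $q\in\cP_K$, let
\[
\tilde q_a=\min\{q_a,1-q_a\},\qquad s(q)=\max_a\tilde q_a,\qquad
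Z(q)=\sum_a\tilde q_a^{\,1+\delta}.
\]
Throughout, $I$ denotes a most likely arm under $q$. For $a\ne I$ we have
$q_a=\tilde q_a\le\tilde q_I=s(q)$, so $s$ and $Z$ agree with the quantities of \citet{BBR}.

\subsection{Aggregate-SPB (\agg)}

Let $c>0$ and $\alpha\in[1/2,1)$. In round $t$, \agg{} computes
$h_t=\max_xH_\alpha(q_t(x))$, $m_t=\max_xs(q_t(x))$, and
\[
z_t=\frac{4cK}{\delta}\,\E_t[L(X)Z(q_t(X))],\qquad
u_t=\frac{8cKB_\star}{\delta}\,m_t^\delta,\qquad
\tilde u_t=u_t+\frac{z_t}{cK}.
\]
It buys every arm with the same probability $p_t=\gamma_t/(cK)$, so that
$\Sigma_{t,a}=p_t\Sigma$. The budget $\gamma_t$ and the increment $g_t$ are given by
\begin{equation}\label{eq:agg}
\gamma_t=\min\Big\{\sqrt{\frac{z_t}{\beta_t}}+\frac{u_t}{\beta_t},\,cK\Big\},\qquad
b_t=2\sqrt{\frac{z_t}{\beta_t}}+\frac{\tilde u_t}{\beta_t},\qquad
g_t=\frac{b_t}{2h_t}.
\end{equation}

\subsection{Cumulative-Entropy SPB (\ce)}

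Let $c\ge0$, $T\ge3$ and $2\le K\le T$. \ce{} takes $\delta=1/\log T$, $\bar\beta=0$, and
\[
u=\frac{4B_\star}{\delta},\quad
\nu=\Big(\frac{4c^2}{3Kd}\Big)^{1/3},\quad
\xi=\frac1\delta\Big(\frac{16cKd}{9}\Big)^{1/3},\quad
\zeta=\frac{\sqrt{K(d+cB_\star)}}{\delta},\quad
\beta_1=\max\{u,2\zeta,2\xi\}.
\]
With $\Lambda_0=\max\{1,h_\star\}$ and $\Lambda_t=\Lambda_{t-1}+H_\alpha(q_t(X_t))$, it uses
\[
g_t=\zeta\Lambda_t^{-1/2}+\xi\Lambda_t^{-1/3},\qquad
p_{t,a}(x)=\min\Big\{1,\ \frac{\tilde q_{t,a}(x)^{1+\delta}}{\nu\Lambda_{t-1}^{1/3}}
+\frac u{\beta_t}\Big\},
\]
where $p_{t,a}\equiv1$ if $c=0$.

\section{Regret Analysis}\label{sec:regret}

\subsection{BoBW guarantees of Aggregate-SPB}

Define
\begin{gather*}
z_{\max}=\frac{4cKd}{\delta},\qquad
u_{\max}=\frac{8cKB_\star+4d}{\delta},\qquad
b_\star=2\sqrt{\frac{Kz_{\max}}{\beta_1}}+\frac{u_{\max}}{\beta_1},\\
G(n)=(z_{\max}h_\star)^{1/3}n^{2/3}+(u_{\max}h_\star n)^{1/2},\qquad
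\rho=\frac{K^\delta u_{\max}}{\alpha\mu_{\min}} .
\end{gather*}

\begin{theorem}[Main guarantee for \agg]\label{thm:main}
Let $c>0$ and $\alpha\in[1/2,1)$, and run \agg{} with $\beta_1\ge8B_\star/\delta$ and
$\bar\beta\ge2b_\star/\delta$. The following bounds hold for every $T\ge1$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item In the adversarial regime, $R_T\le12\,G(T)+5\kappa$.
\item In the corrupted stochastic regime, with $\tau=\Delta^{-3}+C/\Delta$ and
$M=\rho\Delta^{-2}\log_+(T/\tau)$,
\[
R_T\lesssim M+(C^2M)^{1/3}+G(\tau)+\kappa .
\]
\end{enumerate}
\end{theorem}

For $\alpha=\max\{1-1/\log K,1/2\}$ we have $K^\delta\le e$ and $1/\delta\lesssim\log K$, hence
\[
G(T)\lesssim(cKd\log K)^{1/3}T^{2/3}+\sqrt{(cKB_\star+d)\,T\log K},\qquad
\rho\lesssim\frac{(cKB_\star+d)\log K}{\mu_{\min}} .
\]

Theorem~\ref{thm:main} implies Theorem~4.1 of \citet{BBR} and its explicit version, their
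Theorem~B.1. To see this, we compare the hypotheses and then the bounds.
\begin{itemize}
\item They impose the same condition on $\beta_1$, and require
$\bar\beta\ge\sqrt2A_\Delta/(1-2^{-\alpha/2})$, where
\[
A_\Delta=\frac{8\alpha K}{\delta}\sqrt{\frac{cd}{\delta\beta_1}}
+\frac{8\alpha K(2cB_\star+d)}{\delta^2\beta_1}\ \ge\ \frac{2\alpha b_\star}{\delta}.
\]
Since $1-2^{-\alpha/2}\le\alpha$, their condition implies ours.
\item Their initialization term $\kappa_{\rm IW}$ is at least $\kappa$. Their adversarial
bound $R^{\rm Adv}_n$ satisfies $G(n)\lesssim R^{\rm Adv}_n$, because
$h_\star\le K^\delta/\alpha$. The remainder $R^{\rm Adv}_\tau$ in their stochastic bound
therefore covers $G(\tau)$.
\item Their stochastic constant is
$\rho_{\rm IW}=\frac{K^\delta}{\alpha\delta}
\max\big\{\frac{cKd}{\mu_{\min}^2},\frac{cKB_\star+d}{\mu_{\min}}\big\}\ge\rho/8$.
As $T/\tau\le\min\{T\Delta^3,T\Delta/C\}$, we get their two leading terms:
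\[
M+(C^2M)^{1/3}\lesssim\frac{\rho_{\rm IW}}{\Delta^2}\log_+(T\Delta^3)
+\Big(\frac{C^2\rho_{\rm IW}}{\Delta^2}\log_+\frac{T\Delta}{C}\Big)^{1/3},
\]
where the last term is read as zero when $C=0$.
\end{itemize}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:key} is applied twice. The first application bounds the stability term plus
the observation cost by $b_t$, and the second bounds the penalty term by $b_t$. Hence
$R_T\le\kappa+2\,\E\sum_tb_t$.

For any $n\in[1,T]$, the rounds in which $\beta_t$ is very small, is very large, or doubles
contribute $O(G(n)+\kappa)$. For $n=T$ there are no other rounds, which gives (i). For (ii),
the threshold on $\beta_th_t$ gives
\[
b_t\le3\lambda\bar\eps_t+\frac{2\rho}{\lambda^2}\cdot\frac{\beta_{t+1}-\beta_t}{\beta_t}
\qquad\text{for all }\lambda\in(0,1],
\]
where $\bar\eps_t$ is the probability of playing a suboptimal arm. The first term is absorbed
by the regret. Over the remaining rounds, the ratios in the second term sum to
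$O(\log_+(T/n))$. Appendix~\ref{app:agg} gives the details.
\end{proof}

\subsection{BoBW guarantees of Cumulative-Entropy SPB}

For completeness we also derive Theorem~4.2 of \citet{BBR}. Here we follow their plan, with
shorter bookkeeping and with the tools of Appendix~\ref{app:tools} in place of imported lemmas.

\begin{theorem}[Guarantee for \ce]\label{thm:ce}
Let $c\ge0$, $T\ge3$ and $2\le K\le T$. The regret of \ce{} satisfies the following bounds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $R_T\lesssim\zeta\,\E[\Lambda_T^{1/2}]+\xi\,\E[\Lambda_T^{2/3}]+B_\star\log K$.
\item In the adversarial regime,
\[
R_T\lesssim\sqrt{K(d+cB_\star)T\log T\log K}+(cKd\log T)^{1/3}(T\log K)^{2/3}+B_\star\log K.
\]
\item In the corrupted stochastic regime,
\[
R_T\lesssim\frac{K(d+cB_\star)\log^2T}{\Delta}+\frac{cKd\log^3T}{\Delta^2}+B_\star\log K+C.
\]
\end{enumerate}
\end{theorem}

\section{Discussion and perspectives}\label{sec:discussion}

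\subsection{Comparison of the proofs}

Table~\ref{tab:compare} lists the four results imported by the existing proof of the main
theorem and what takes their place here.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.13\textwidth}p{0.43\textwidth}p{0.36\textwidth}@{}}
\toprule
Step & Imported by \citet{BBR} & This paper\\
\midrule
Stability & Tsallis stability lemma \citep{ITH24}
 & Lemma~\ref{lem:key} with exponent $\alpha$\\
Penalty & Entropy-growth lemma for two regularizers \citep{ITH24}
 & Lemma~\ref{lem:key} with exponent $1-\alpha$\\
Summation & Two auxiliary sums, each split by entropy level \citep[Theorem~6]{TI24}
 & One telescoping logarithm (Lemma~\ref{lem:sum})\\
Self-bounding & Transfer theorem \citep[Theorem~7]{TI24}
 & The two-case inequality \eqref{eq:twocase}\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\end{table}

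The smaller constant $\rho$ has a separate source: we bound $z_t$ by the average probability
of error rather than by its maximum over contexts. For uniform contexts on the canonical basis
of $\mathbb R^d$, where $B_\star=1/\mu_{\min}=d$, this lowers the cost-dependent part of the
constant from $cKd^3\log K$ to $cKd^2\log K$.

\subsection{Perspectives}

Our proof uses $\mu_{\min}$ once, in \eqref{eq:mu}, because \agg{} tunes its learning rate to
the worst context. \citet{BBR} ask for an algorithm with $O(\log T)$ stochastic regret and no
dependence on $\mu_{\min}$. We do not settle that question.

\appendix

\section{Regret decomposition and technical tools}\label{app:tools}

This appendix holds for every $\alpha\in(0,1)$ and $\bar\beta\ge0$.

\subsection{Regret decomposition}

We use the standard FTRL decomposition, but assign the second divergence to the penalty term:
\begin{align*}
\mathrm{stab}_t(x)&=\ip{\hl_t(x),q_t(x)-q_{t+1}(x)}-\beta_tD_\alpha(q_{t+1}(x),q_t(x)),\\
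\mathrm{pen}_t(x)&=g_tH_\alpha(q_{t+1}(x))-\bar\beta D_\delta(q_{t+1}(x),q_t(x)).
\end{align*}

\begin{lemma}[Decomposition]\label{lem:decomp}
$R_T\le\kappa+\E\sum_{t=1}^T\big(\mathrm{stab}_t(X)+\mathrm{pen}_t(X)+c|O_t|\big)$.
\end{lemma}

\begin{proof}
Fix a context, omit it from the notation, and let $F_t$ be the objective in \eqref{eq:ftrl}.
The minimizer $q_t$ is interior, so
$F_t(r)-F_t(q_t)=\beta_tD_\alpha(r,q_t)+\bar\beta D_\delta(r,q_t)$ for all $r\in\cP_K$. Taking
$r=q_{t+1}$ and using $F_{t+1}=F_t+\ip{\hl_t,\cdot}-g_tH_\alpha$ gives
\[
\ip{\hl_t,q_t}=F_{t+1}(q_{t+1})-F_t(q_t)+\mathrm{stab}_t+\mathrm{pen}_t .
\]
View $\pi^\star$ as a vertex of $\cP_K$, where both entropies vanish. Then
$F_{T+1}(q_{T+1})\le\sum_t\ip{\hl_t,\pi^\star}$. Since $F_1(q_1)=-\kappa$, summing gives
$\sum_t\ip{\hl_t,q_t-\pi^\star}\le\kappa+\sum_t(\mathrm{stab}_t+\mathrm{pen}_t)$.

Finally, $q_t(\cdot)$ is $\cH_{t-1}$-measurable, and $X_t$ and $X$ have the same law given
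$\cH_{t-1}$. By \eqref{eq:moments},
$\E[\ell_t(X_t,A_t)-\ell_t(X_t,\pi^\star(X_t))]=\E\ip{\hl_t(X),q_t(X)-\pi^\star(X)}$.
\end{proof}

In the corrupted stochastic regime, let $\eps_t(x)=1-q_{t,a^\star(x)}(x)$ and
$\bar\eps_t=\E_t\,\eps_t(X)$. Replacing $\pi^\star$ by $a^\star$ and dropping the observation
costs can only decrease $R_T$. Replacing every $\theta_{t,a}$ by $\theta_a$ then changes it by
at most $C$. Hence
\begin{equation}\label{eq:gap}
\Delta\,\E\sum_{t=1}^T\bar\eps_t\le R_T+C .
\end{equation}

\subsection{Tsallis entropy inequalities}

\begin{lemma}[One-step inequality]\label{lem:key}
Let $\sigma\in(0,1)$, $\beta>0$ and $q,r\in\cP_K$, with all $q_a>0$. Put
$k_a=\beta(1-\sigma)q_a^{\sigma-1}$. If $|v_a|\le k_a/2$ for all $a$, then
\[
\ip{v,r-q}-\beta D_\sigma(r,q)\le\sum_a\frac{2q_av_a^2}{k_a}\le\sum_aq_a|v_a| .
\]
\end{lemma}

\begin{proof}
Let $w_a=\sqrt{r_a}-\sqrt{q_a}$. By the arithmetic--geometric mean inequality,
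\[
r_a^\sigma q_a^{1-\sigma}\le\big(\sigma\sqrt{r_a}+(1-\sigma)\sqrt{q_a}\big)^2
=\sigma r_a+(1-\sigma)q_a-\sigma(1-\sigma)w_a^2 .
\]
Therefore
$\beta D_\sigma(r,q)=\frac\beta\sigma\sum_aq_a^{\sigma-1}
\big(\sigma r_a+(1-\sigma)q_a-r_a^\sigma q_a^{1-\sigma}\big)\ge\sum_ak_aw_a^2$.
On the other hand,
\[
v_a(r_a-q_a)=v_aw_a^2+2\sqrt{q_a}\,v_aw_a
\le\frac{k_a}2w_a^2+\Big(\frac{k_a}2w_a^2+\frac{2q_av_a^2}{k_a}\Big).
\]
Summing over $a$ gives the first inequality. The second follows from $2|v_a|\le k_a$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $\beta,q,r$ be as above. If $\|\ell\|_\infty\le\frac{\beta\delta}4s(q)^{-\delta}$, then
\[
\ip{\ell,q-r}-\beta D_\alpha(r,q)\le\frac4{\beta\delta}\sum_a\tilde q_a^{\,1+\delta}\ell_a^2.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:key} with $\sigma=\alpha$, so that $k_a=\beta\delta q_a^{-\delta}$. If
$q_I\le1/2$, then $q=\tilde q$ and we take $v=-\ell$. Otherwise we take $v_a=\ell_I-\ell_a$,
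which is admissible because $v_I=0$ and $q_a\le s(q)$ for $a\ne I$. We conclude with
$v_a^2\le2\ell_a^2+2\ell_I^2$ and
$\sum_{a\ne I}q_a^{1+\delta}\le(1-q_I)^{1+\delta}=\tilde q_I^{\,1+\delta}$.
\end{proof}

\begin{lemma}[Elementary bounds]\label{lem:elem}
Let $q\in\cP_K$, $s=s(q)$, and $\eps=1-q_j$ for any arm $j$. Then
\[
s\le\eps,\qquad Z(q)\le s^\delta\min\{1,Ks,2\eps\},\qquad
\tfrac\delta2s^\alpha\le\alpha H_\alpha(q)\le K^\delta\eps^\alpha .
\]
\end{lemma}

\begin{proof}
The first two claims follow from $\tilde q_j\le\eps$, $\sum_{a\ne j}\tilde q_a\le\eps$ and
$Z(q)\le s^\delta\sum_a\tilde q_a$. By Jensen's inequality,
$\alpha H_\alpha(q)\le\sum_{a\ne j}q_a^\alpha\le K^\delta\eps^\alpha$. By subadditivity of
$y\mapsto y^\alpha$, we have
$\alpha H_\alpha(q)\ge s^\alpha+(1-s)^\alpha-1\ge s^\alpha(1-s^\delta)$, and
$s^\delta\le2^{-\delta}\le1-\delta/2$.
\end{proof}

\section{Analysis of \agg}\label{app:agg}

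We assume the hypotheses of Theorem~\ref{thm:main}. Lemma~\ref{lem:elem} and $\E L(X)=d$ give
\begin{equation}\label{eq:sizes}
z_t\le z_{\max}m_t^\delta\min\{1,Km_t\},\qquad
\tilde u_t\le u_{\max}m_t^\delta,\qquad
h_t\ge\frac{\delta}{2\alpha}m_t^\alpha .
\end{equation}

\subsection{Bounding the stability term}

\begin{lemma}[Stability and observation cost]\label{lem:aggstab}
$\E_t[\mathrm{stab}_t(X)+c|O_t|]\le b_t$.
\end{lemma}

\begin{proof}
Since $\beta_t\ge8B_\star/\delta$, we have $u_t/\beta_t\le cK$, and so
$\gamma_t\ge u_t/\beta_t$. It follows that
$|\hl_t(x,a)|\le B_\star/p_t\le\frac{\beta_t\delta}8m_t^{-\delta}$, so Lemma~\ref{lem:stab}
applies at every context. By \eqref{eq:moments}, $\E_t\,\hl_t(x,a)^2\le L(x)/p_t$. Therefore
\[
\E_t[\mathrm{stab}_t(X)+c|O_t|]
\le\frac{4\,\E_t[L(X)Z(q_t(X))]}{\beta_t\delta p_t}+\gamma_t
=\frac{z_t}{\beta_t\gamma_t}+\gamma_t .
\]
This is at most $b_t$, because $1/\gamma_t\le\sqrt{\beta_t/z_t}+1/(cK)$ and
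$\gamma_t\le\sqrt{z_t/\beta_t}+u_t/\beta_t$.
\end{proof}

\subsection{Bounding the penalty term}

\begin{lemma}[Penalty]\label{lem:aggpen}
$\mathrm{pen}_t(x)\le b_t$ for every $x\in\cX$.
\end{lemma}

\begin{proof}
By \eqref{eq:sizes}, $z_t\le Kz_{\max}m_t^{2\delta}$, hence
$b_t\le b_\star m_t^\delta\le\frac{\delta\bar\beta}2m_t^\delta$ and
$g_t=b_t/(2h_t)\le\frac{\alpha\bar\beta}2m_t^{\delta-\alpha}$.

Write $q=q_t(x)$ and $r=q_{t+1}(x)$, and let $v_a=g_t(q_a^{-\delta}-q_I^{-\delta})\ge0$. Up to
a constant vector, $v$ equals $g_t\nabla H_\alpha(q)$. By concavity of $H_\alpha$,
\[
\mathrm{pen}_t(x)\le g_tH_\alpha(q)+\ip{v,r-q}-\bar\beta D_\delta(r,q).
\]
We have $v_I=0$. For $a\ne I$, the inequalities $q_a\le m_t$ and $\delta\le\alpha$ give
$v_a\le g_tq_a^{-\delta}\le\frac{\alpha\bar\beta}2q_a^{-\alpha}$. This is the hypothesis of
Lemma~\ref{lem:key} with $\sigma=\delta$ and $\beta=\bar\beta$. Thus
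\[
\ip{v,r-q}-\bar\beta D_\delta(r,q)\le\sum_aq_av_a
\le g_t\sum_aq_a(q_a^{-\delta}-1)=\alpha g_tH_\alpha(q),
\]
and $\mathrm{pen}_t(x)\le2g_th_t=b_t$.
\end{proof}

Lemmas~\ref{lem:decomp}, \ref{lem:aggstab} and~\ref{lem:aggpen} together give
\begin{equation}\label{eq:master}
R_T\le\kappa+2\,\E\sum_{t=1}^Tb_t .
\end{equation}

\subsection{Adversarial bound}

\begin{lemma}[Summation]\label{lem:sum}
Let $n\in[1,T]$ be real. On every sample path there is a set $\cM\subseteq[T]$, empty if
$n=T$, such that
\[
\sum_{t\in[T]\setminus\cM}b_t\le2\kappa+6G(n),\qquad
\sum_{t\in\cM}\frac{g_t}{\beta_t}\le1+2\log_2\frac Tn .
\]
\end{lemma}

\begin{proof}
Let $f(\beta)=2\sqrt{z_{\max}/\beta}+u_{\max}/\beta$. Then $b_t\le f(\beta_t)$ by
\eqref{eq:sizes}, and $f(k\beta)\le f(\beta)/\sqrt k$ for $k\ge1$. Set
\[
y=G(n)/h_\star,\qquad y'=(T/n)^2y,\qquad
\cM=\{t\in[T]:\ g_t\le\beta_t,\ \ y<\beta_t\le y'\}.
\]
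We have $y\ge z_{\max}^{1/3}(n/h_\star)^{2/3}$ and $y\ge(u_{\max}n/h_\star)^{1/2}$.
Substituting these into the two terms of $f$ gives $nf(y)\le2G(n)$. Note also that the
intervals $(\beta_t,\beta_{t+1}]$ are disjoint. A round outside $\cM$ is of one of three kinds.
\begin{itemize}
\item \emph{Rounds with $g_t>\beta_t$.} Each one doubles $\beta_t$, so together they
contribute at most $f(\beta_1)\sum_{j\ge0}2^{-j/2}\le4b_\star\le\bar\beta\le2\kappa$. The last
step uses $\bar h_\star\ge2(\sqrt2-1)>1/2$.
\item \emph{Rounds with $g_t\le\beta_t\le y$.} Here $b_t\le2h_\star g_t$ and the intervals lie
in $(0,2y]$, so these rounds contribute at most $4h_\star y=4G(n)$.
\item \emph{Rounds with $\beta_t>y'$.} These contribute at most $Tf(y')\le nf(y)\le2G(n)$.
\end{itemize}
For $t\in\cM$ we have $g_t/\beta_t\le1$, hence
$g_t/\beta_t\le\log_2(1+g_t/\beta_t)=\log_2(\beta_{t+1}/\beta_t)$. The corresponding intervals
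lie in $(y,2y']$, so these terms sum to at most $\log_2(2y'/y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Lemma~\ref{lem:sum} with $n=T$ in \eqref{eq:master}.
\end{proof}

\subsection{Corrupted stochastic bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:elem} with $j=a^\star(x)$,
\begin{equation}\label{eq:mu}
h_tm_t^\delta\le\frac{K^\delta}\alpha\max_x\eps_t(x)
\le\frac{K^\delta\bar\eps_t}{\alpha\mu_{\min}} .
\end{equation}
The same lemma gives $Z(q_t(x))\le2m_t^\delta\eps_t(x)$. Since $L\le B_\star$, this implies
$z_t\le u_{\max}m_t^\delta\bar\eps_t$. Combining with \eqref{eq:sizes} and \eqref{eq:mu}, we
obtain
\[
z_th_t\le\rho\,\bar\eps_t^{\,2},\qquad \tilde u_th_t\le\rho\,\bar\eps_t .
\]

Fix $\lambda\in(0,1]$. If $\beta_th_t\ge\rho/\lambda^2$, these two bounds give
$b_t\le2\lambda\bar\eps_t+\lambda^2\bar\eps_t$. Otherwise,
$b_t=2h_tg_t\le2\rho g_t/(\lambda^2\beta_t)$. In both cases,
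\begin{equation}\label{eq:twocase}
b_t\le3\lambda\bar\eps_t+\frac{2\rho}{\lambda^2}\cdot\frac{g_t}{\beta_t}.
\end{equation}

Apply Lemma~\ref{lem:sum} with $n=\min\{\tau,T\}\ge1$, and use \eqref{eq:twocase} for
$t\in\cM$. Then \eqref{eq:master} and \eqref{eq:gap} yield
\[
R_T\le5\kappa+12G(\tau)+\frac{6\lambda}{\Delta}(R_T+C)
+\frac{16\rho}{\lambda^2}\log_+\frac T\tau .
\]
We may assume $R_T\ge0$. For $\omega\in(0,1]$, the choice $\lambda=\omega\Delta/12$ makes the
coefficient of $R_T$ on the right at most $1/2$, so
\[
R_T\lesssim\kappa+G(\tau)+\omega C+M/\omega^2 .
\]
Take $\omega=1$ if $C\le M$, and $\omega=(M/C)^{1/3}$ otherwise.
\end{proof}

\section{Analysis of \ce}\label{app:ce}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Let $g(\Lambda)=\zeta\Lambda^{-1/2}+\xi\Lambda^{-1/3}$ and $V(\Lambda)=\Lambda g(\Lambda)$, so
that $g$ decreases and $V$ increases. Put $g_0=g(\Lambda_0)$ and
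$J_t=H_\alpha(q_t(X_t))=\Lambda_t-\Lambda_{t-1}$. The tuning gives $\alpha\ge1-1/\log3$,
$K^\delta\le T^\delta=e$ and $h_\star\lesssim\delta\log K\le1$, as well as
\begin{equation}\label{eq:tuning}
K(d+cB_\star)=(\delta\zeta)^2,\qquad Kd\nu=\tfrac34(\delta\xi)^2,\qquad
c/\nu=\tfrac34\delta\xi .
\end{equation}
When $c=0$, the terms containing $c/\nu$ are absent.

\paragraph{Stability and observation cost.}
We have $\Sigma_{t,a}\succeq(u/\beta_t)\Sigma$, so the Cauchy--Schwarz inequality gives
$|\hl_t(x,a)|\le\beta_tB_\star/u=\beta_t\delta/4$, and Lemma~\ref{lem:stab} applies. Moreover,
$\tilde q_{t,a}(x)^{1+\delta}\le(1+\nu\Lambda_{t-1}^{1/3})p_{t,a}(x)$ and
$\E_t[p_{t,a}(X)X^\top\Sigma_{t,a}^{-1}X]=d$. By \eqref{eq:moments},
\[
\E_t[\mathrm{stab}_t(X)+c|O_t|]
\le\frac{4Kd(1+\nu\Lambda_{t-1}^{1/3})+4cKB_\star}{\delta\beta_t}
+\frac{c\,\E_tZ(q_t(X_t))}{\nu\Lambda_{t-1}^{1/3}} .
\]
Since $\beta_1\ge g_0$, we have $\beta_t\ge tg_{t-1}$. By \eqref{eq:tuning}, the first fraction
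is then at most $4\delta\Lambda_{t-1}g_{t-1}^2/\beta_t\le4\delta V(\Lambda_T)/t$, which sums
over $t$ to at most $8V(\Lambda_T)$. Next, $q_a^{-\delta}-1\ge\delta(1-q_a)$ gives
$H_\alpha(q)\ge\delta\sum_aq_a(1-q_a)\ge\frac\delta2Z(q)$. By \eqref{eq:tuning}, the second
fraction is therefore at most $2g_{t-1}\E_tJ_t$.

\paragraph{Penalty.}
For $t<T$ we have $\E\,\mathrm{pen}_t(X)=\E[g_tJ_{t+1}]$, while
$\mathrm{pen}_T(X)\le g_Th_\star\le V(\Lambda_T)$. As $J_t\le h_\star\le\Lambda_{t-1}$, we have
$\Lambda_t\le2\Lambda_{t-1}$, and so
\[
\sum_{t=1}^Tg_{t-1}J_t\le2\sum_{t=1}^Tg(\Lambda_t)(\Lambda_t-\Lambda_{t-1})
\le2\int_0^{\Lambda_T}g\le4V(\Lambda_T).
\]

\paragraph{Conclusion.}
We have $\kappa=\beta_1h_\star\lesssim B_\star\log K+\zeta+\xi$ and
$\zeta+\xi\le V(\Lambda_T)$. Lemma~\ref{lem:decomp} now gives
$R_T\lesssim\E V(\Lambda_T)+B_\star\log K$, which is (i). Part (ii) follows from
$\Lambda_T\le\Lambda_0+Th_\star\lesssim T\delta\log K$.

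For (iii), Lemma~\ref{lem:elem} and the inequality $\eps^\alpha\le T^\delta(\eps+1/T)$ give
$J_t\lesssim\eps_t(X_t)+1/T$. By \eqref{eq:gap}, $\E\Lambda_T\lesssim1+(R_T+C)/\Delta$. For
every $\lambda>0$, the arithmetic--geometric mean inequality gives
$V(\Lambda)\le2\lambda\Lambda+\zeta^2/\lambda+\xi^3/\lambda^2$. Taking $\lambda$ to be a small
enough universal multiple of $\Delta$ in (i), and using $\Delta\le1\le\zeta$, we obtain
\[
R_T\le\tfrac12(R_T+C)
+O\Big(\frac{\zeta^2}{\Delta}+\frac{\xi^3}{\Delta^2}+B_\star\log K\Big).
\]
Rearranging and substituting the values of $\zeta$ and $\xi$ proves (iii).
\end{proof}

\end{document}
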